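# Combining Selectors: Attention Head Dimension as Decision Tree Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how wide an attention head must be to combine RASP comparison selectors. Lindner et al. (2023) showed that, outside degenerate cases, one head cannot implement the `or` of two selectors if their inputs occupy separate subspaces and attention must be exactly uniform. We drop both assumptions. Take any Boolean function of order comparisons, joined by `or` to any number of equality tests. Over a sufficiently large range of values, the least dimension of a head that detects this selector *equals* the number of leaves in its smallest decision tree. This is an exact formula for the selector's sign-rank. For example, the `or` of $m$ equality tests needs exactly $2^{m+1}-1$ dimensions, while three suffice for their `and`. In the original setting, we classify all implementable disjunctions of any number of arbitrary selectors, which settles the rank-one case left open there.

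## 1 Introduction

The language RASP describes attention patterns by *selectors*, which a program may combine with Boolean operators (Weiss et al., 2021). The Tracr compiler, which turns RASP programs into transformer weights, rejects general combinations (Lindner et al., 2023). The justification is Lemma F.1 of that paper. Suppose the inputs of two non-constant selectors are stored in separate orthogonal subspaces. If one head implements their `or` in the low-temperature limit, then both predicates have rank one.

That lemma concerns one way of storing the inputs. As its authors note, an earlier layer can avoid it by computing a joint encoding, although the encoding they describe is very large. Its proof also needs the selected tokens to have exactly equal logits. It therefore leaves open whether a better encoding, or uneven attention, makes `or` cheap.

This paper makes three contributions:

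1. We find the exact head dimension, over all encodings and without requiring uniform attention, for a broad class of composite selectors (Section 3).
2. We evaluate it on examples, including an exponential gap between `and` and `or` (Section 4).
3. We strengthen the necessary condition of Lemma F.1 to a necessary and sufficient one, for any number of selectors (Section 5).

Section 7 discusses limitations. Appendices A and B contain the proofs not given in the main text.

## 2 Background

We first say what it means for a head to follow a selector, and then define the trees that measure the cost.

### 2.1 Selectors and Attention Heads

A *selector* is a function $S:X\times Y\to\{0,1\}$ on finite sets. An input consists of a beginning-of-sequence (BOS) token and any sequence of further tokens, each carrying a query value in $X$ and a key value in $Y$. A token with query value $x$ *selects* the tokens whose key value $y$ has $S(x,y)=1$. Attention is unmasked.

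A *head of dimension $d$* consists of arbitrary maps $\mathbf q:X\to\mathbb R^d$ and $\mathbf k:Y\cup\{\mathrm{bos}\}\to\mathbb R^d$. Its weights are the softmax of the logits $\mathbf q(x)^\top\mathbf k(y)/T$, at temperature $T$. They depend only on $T$ and
$$F(x,y)=\mathbf q(x)^\top\big(\mathbf k(y)-\mathbf k(\mathrm{bos})\big).$$
The matrices $F$ that arise are exactly those of rank at most $d$. We consider three requirements, from strongest to weakest.

**Implementing.** A head *implements* $S$ if, on every input, as $T\to0$, its attention becomes uniform on the selected tokens, or moves to BOS when there are none. This is the behaviour Tracr needs.

**Detecting.** A head *detects* $S$ if the same holds without uniformity. Equivalently, $F>0$ on selected pairs and $F<0$ on unselected pairs; necessity follows from inputs with one token after BOS. A head that fails this condition misplaces at least half its attention on some such input, at every temperature. The least rank of a matrix with these signs is the *sign-rank* of $S$ (Paturi and Simon, 1986).

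Inputs with two tokens after BOS show that a detecting head implements $S$ exactly when each $F(x,\cdot)$ is constant on the keys selected by $x$.

**Ranking.** Query and key vectors *rank* $S$ on a given input if, for each query, every selected token has a larger logit than every unselected token. BOS is ignored. Here we allow the vectors to depend on the position and on the entire input. A lower bound for ranking therefore applies to a dot-product head in any layer of a transformer.

### 2.2 Comparison Trees

Let $X=Y=[n]^m$, and partition the $m$ coordinates into *order* coordinates $O$ and *equality* coordinates $E$. Either set may be empty. For any $f:\{0,1\}^O\to\{0,1\}$, define
$$S(x,y)=f\big(([x_i>y_i])_{i\in O}\big)\ \vee\ \bigvee_{i\in E}[x_i=y_i]. \tag{1}$$
Negating an argument of $f$ or reversing a coordinate gives the comparisons $\le$, $<$ and $\ge$. Formula (1) also defines $S$ on $\mathbb Q^m\times\mathbb Q^m$.

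A *comparison tree* tests one coordinate at each internal node, and never repeats a coordinate along a path. A node labelled $i\in O$ has two children, for $x_i>y_i$ and $x_i\le y_i$. A node labelled $i\in E$ has three, for $>$, $=$ and $<$. Leaves are labelled $0$ or $1$. We write $L(S)$ for the least number of leaves in a comparison tree computing $S$ on $\mathbb Q^m\times\mathbb Q^m$.

## 3 The Dimension of a Composite Selector

This section states the main theorem, builds the optimal head, and outlines the lower bound.

**Theorem 3.1.** *For every $m$ there is an $n_0$ such that the following holds for all $n\ge n_0$ and every selector $S$ of the form (1).*

*(a) The least dimension of a head that detects $S$ is $L(S)$. That is, $S$ has sign-rank exactly $L(S)$.*

*(b) Some head of dimension $L(S)-1$ ranks $S$ on every input. No vectors of smaller dimension rank $S$ on an input containing all query values and all key values.*

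**Compiling a tree into a head.** We build $F$ from the leaves upward, adapting the recursion of Hatami et al. (2022) and Göös et al. (2025). A leaf labelled $1$ gets $F=1$, and a leaf labelled $0$ gets $F=-1$. At a node labelled $i$, put $z=x_i-y_i$ and combine the children's matrices as
$$F=\begin{cases}N^{2z-1}F_>+N^{1-2z}F_\le & i\in O,\\[2pt] N^{2z-1}F_>+F_=+N^{-2z-1}F_< & i\in E.\end{cases}$$
Since $z$ is an integer, the coefficient of the correct child is at least $N$ times each other coefficient. The children's matrices are finite and have no zero entries. For large $N$, therefore, $F$ always has the sign of the correct child.

Each coefficient is a positive function of $x$ times a positive function of $y$. At the root of an optimal tree we thus get
$$F(x,y)=\sum_{\ell=1}^{L(S)}\pm\, a_\ell(x)b_\ell(y),\qquad a_\ell,b_\ell>0.$$
This proves the upper bound in (a), for every $n$.

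**From detecting to ranking.** Dividing $F$ by $b_1(y)$ preserves its signs and makes the first term depend only on $x$. Deleting that term preserves the order within each row, which gives a ranking head of dimension $L(S)-1$.

Conversely, suppose vectors of dimension $d$ rank $S$ on an input as in (b). Choose one position for each query value and one for each key value. The resulting logit matrix has rank at most $d$. Subtract from each row a threshold strictly separating its selected and unselected entries. The new matrix detects $S$ and has rank at most $d+1$. So (b) follows from (a).

**The lower bound.** It remains to show that no encoding beats the tree. We recover a tree from an arbitrary family of heads in five steps:

1. Use Ramsey's theorem to make the logits homogeneous (Appendix A.1).
2. Show that, on each orthant of $x-y$, the logits are close to a rank-one term (Appendix A.2).
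3. Show that two such terms either nearly agree, or a single coordinate decides which is larger (Appendix A.3).
4. Arrange the terms as the leaves of a tree (Appendix A.4).
5. Find one independent direction for each leaf, and one more for each necessary equality test (Appendix A.5).

## 4 Exploring the Formula

We now evaluate $L(S)$ for several selectors. Throughout, $n$ is sufficiently large, and dimensions refer to detection unless stated otherwise.

### 4.1 Example 1: Matching on Any Field

Let $S$ be the `or` of $e$ equality tests and $g$ order comparisons, and write $L(e,g)$ for $L(S)$. We have $L(0,0)=1$. Starting with an order comparison costs $1+L(e,g-1)$ leaves, and starting with an equality test costs $1+2L(e-1,g)$. Induction gives
$$L(e,g)=2^{e+1}-1+g.$$

**Corollary 4.1.** *For large $n$, the `or` of $m$ equality selectors needs dimension exactly $2^{m+1}-1$ to detect, and exactly $2^{m+1}-2$ to rank.*

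The `and` of the same selectors can be implemented in dimension three. Encode the tuples injectively as integers $\hat x,\hat y$, and take $F=\frac12-(\hat x-\hat y)^2$.

The standard polynomial $F=\frac12-\prod_i(x_i-y_i)^2$ implements the `or`, and has rank at most $3^m$. So the dimension needed for exactly uniform attention lies between $2^{m+1}-1$ and $3^m$.

### 4.2 Example 2: Counting Comparisons

Suppose a token is selected when at least $t$ of $m$ order comparisons hold. By symmetry, the choice of the first test is irrelevant, and the leaf counts obey Pascal's recurrence. The dimension is exactly $\binom{m+1}{t}$. This is $m+1$ for both `and` and `or`, and $\Theta(2^m/\sqrt m)$ for majority.

### 4.3 Further Examples

The parity of $m$ order comparisons needs dimension exactly $2^m$, since every path must test every coordinate.

The theorem also settles some selectors with shared inputs. Suppose a query specifies $m$ windows $[l_i,r_i]$, and selects $y$ if some $y_i$ lies in its window. Taking $l_i=r_i$ gives the selector of Corollary 4.1. Testing the windows in turn gives a tree of order comparisons with $2^{m+1}-1$ leaves. The dimension is therefore exactly $2^{m+1}-1$.

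## 5 When Do Separate Subspaces Suffice?

We return to the setting of Lemma F.1, where the predicates are arbitrary but the encoding is fixed. Consider selectors $S_i:X_i\times Y_i\to\{0,1\}$ whose inputs vary independently and are one-hot encoded in separate orthogonal subspaces. The available matrices are then exactly those of the form
$$F(x,y)=\sum_{i,j}F_{ij}(x_i,y_j). \tag{2}$$
Constant selectors can be deleted or make the `or` constant, so we exclude them.

**Theorem 5.1.** *Let $S_1,\dots,S_m$ be non-constant, with $m\ge2$. A head of the form (2) implements $S_1\vee\dots\vee S_m$ if and only if one of the following holds:*

*(i) every $S_i$ depends only on its query value;*

*(ii) $m=2$ and, up to reordering, $S_1=p_1(x_1)\wedge\kappa(y_1)$ and $S_2=p_2(x_2)$ for Boolean functions $p_1,p_2,\kappa$.*

The proof is in Appendix B. Lindner et al. left open whether `or` can be implemented when both predicates have rank one. By Theorem 5.1, it can exactly when at least one of them ignores its key.

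Tracr also has heads that always attend to BOS. For these, $F=0$ on selected pairs and $F<0$ elsewhere. Adding a small positive constant gives an implementation in our sense, so the necessary condition covers those heads too.

## 6 Related Work

The closest work on selectors is Lemma F.1 of Lindner et al. (2023). Our proof of Theorem 5.1 develops their comparison of logit differences. Other work bounds the width or rank of attention for tasks such as sparse averaging and nearest-neighbour search (Sanford et al., 2023; Amsel et al., 2024). Rajaraman et al. (2026) count the heads needed for Boolean functions of the input bits, with no limit on dimension.

For Boolean combinations of $m$ equalities, Hatami et al. (2022) proved a sign-rank upper bound of $2^{O(m)}$, independent of $n$. Göös et al. (2025) extended this to matrices of bounded support-rank. For the `or` of equalities, the best published lower bound we know is the linear one from VC dimension. Bauer et al. (2018) show that this predicate needs dimension $2^m$ when matches must give inner product exactly zero modulo a prime. Their argument relies on those exact zeros.

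Superpolynomial lower bounds are known for other particular combinations. Forster's theorem (2002) gives $2^{m/2}$ for the parity of $m$ order comparisons, already at $n=2$. Chattopadhyay and Mande (2022) give a decision list of equalities on $N$ bits with sign-rank $2^{\Omega(N^{1/4})}$. More recently, Frick et al. (2026) determined the sign-rank of Gap Hamming Distance asymptotically, and Bun and Juvekar (2026) showed that unbounded-error communication is not closed under intersection. Unlike these results, Theorem 3.1 gives an exact value for every outer function $f$, but it needs a large range.

Several ingredients of our lower bound are borrowed. Combining Ramsey's theorem with compactness is the method of indiscernibles of Ehrenfeucht and Mostowski (1956). Bukh and Matoušek (2014) and Pór (2018) pass to subsequences on which one term of a polynomial or determinant dominates. The emergence of a leading coordinate in a homogeneous array is the phenomenon studied by Fishburn and Graham (1993). Our contribution is to extract a decision tree from bounded rank and to count its directions exactly.

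## 7 Discussion & Conclusion

For selectors of the form (1) over large ranges, compiling a smallest decision tree gives the narrowest possible detecting head. In particular, the obstacle to `or` found by Lindner et al. persists as an exponential cost under every encoding of equality tests.

**Applications.** Theorem 5.1 tells a compiler exactly when a disjunction of independent selectors needs no preprocessing. Theorem 3.1 limits what preprocessing can achieve. For instance, no head of dimension 128, at any depth, ranks "agrees in at least one of seven fields" over all ranges, since that takes dimension 254.

**Limitations.** Our proof gives no explicit bound on $n_0$, so we make no claim about practical vocabulary sizes. Some largeness is necessary: $\sum_i[x_i=y_i]-\frac12$ detects the `or` of $m$ equalities in dimension at most $mn$. The optimal heads use very large logits, and we count neither precision nor the cost of the encoding. The bounds concern one head; several heads and an MLP can share the work. Finally, the tree formula does not extend to all combinations of equalities, as their `and` shows. An exact formula for those remains open.

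## A Proof of the Lower Bound in Theorem 3.1

Fix $S$ of the form (1), and assume that its sign-rank is at most $d$ for every $n$. We show that $d\ge L(S)$. This suffices, because sign-rank is nondecreasing in $n$ and there are finitely many formulas (1) for each $m$.

We use two standard results.

- **Compactness.** A set of first-order sentences has a model if each finite subset has one.
- **Product Ramsey theorem** (Graham et al., 1990). Given $r_1,\dots,r_m,h,c$, the following holds for large $n$. Every $c$-colouring of $\prod_i\binom{[n]}{r_i}$ is constant on $\prod_i\binom{H_i}{r_i}$ for some sets $H_i\subseteq[n]$ of size $h$.

### A.1 Making the Logits Homogeneous

Two lists of points $(p^1,\dots,p^r)$ and $(\tilde p^1,\dots,\tilde p^r)$ in $\mathbb Q^m$ have the same *order pattern* if $\operatorname{sgn}(p^s_i-p^t_i)=\operatorname{sgn}(\tilde p^s_i-\tilde p^t_i)$ for all $s,t,i$.

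**Lemma A.1.** *There are an ordered field $K$ and a matrix $F:\mathbb Q^m\times\mathbb Q^m\to K$ of rank at most $d$, positive on selected pairs and negative on unselected pairs, with the following homogeneity property. For each polynomial $P$ with integer coefficients, the sign of $P\big((F(p^s,p^t))_{s,t}\big)$ depends only on the order pattern of $(p^1,\dots,p^r)$.*

*Proof.* Introduce a constant symbol for each entry of $F$. The ordered field axioms, the signs of the entries, the vanishing of each minor of size $d+1$, and each instance of homogeneity are first-order sentences.

A finite set of these sentences mentions only points of $J^m$, for some finite $J\subset\mathbb Q$. It involves finitely many pairs of a polynomial $P$ and an order pattern. Take a real detecting matrix of rank at most $d$ on $[n]^m\times[n]^m$. If a pattern uses $r_i$ distinct values in coordinate $i$, then each element of $\prod_i\binom{[n]}{r_i}$ determines one list with that pattern. Colour the element by the sign of $P$ on this list.

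For large $n$, repeated use of the product Ramsey theorem gives sets $H_i$ of size $|J|$ on which all these colourings are constant. Identifying $J$ with each $H_i$ in increasing order satisfies the chosen sentences. Compactness finishes the proof. ∎

We work with this $F$ from now on. An element of $K$ is *finite* if its absolute value is at most some integer, and *infinite* otherwise. A finite $u$ has a *standard part* $\operatorname{st}(u)=\sup\{r\in\mathbb Q:r<u\}\in\mathbb R$, and is *infinitesimal* if $\operatorname{st}(u)=0$. The map $\operatorname{st}$ is a ring homomorphism on the finite elements, so applying it to a matrix with finite entries cannot increase the rank.

We write $u\sim v$ if $\operatorname{st}(u/v)=1$. For positive $u,v$, we write $u\gg v$ if $u/v$ is infinite. By clearing denominators, homogeneity extends to inequalities between rational expressions in the entries and their absolute values. It therefore also preserves $\sim$, $\gg$ and standard parts.

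### A.2 One Term for Each Orthant

Let $B=((-1,1)\cap\mathbb Q)^m$. The *type* of a pair $(x,y)$ is $\operatorname{sgn}(x-y)\in\{-1,0,1\}^m$. For $\sigma\in\{\pm1\}^m$, let $\varepsilon_\sigma$ be the sign of $F$ on pairs of type $\sigma$. For $x,y\in B$, define the positive quantities
$$a_\sigma(x)=|F(x,-\sigma)|,\qquad b_\sigma(y)=\frac{|F(\sigma,y)|}{|F(\sigma,-\sigma)|},\qquad R_\sigma(x,y)=a_\sigma(x)b_\sigma(y).$$
On $B$ we have $a_\sigma=\varepsilon_\sigma F(\cdot,-\sigma)$, so $a_\sigma$ is a multiple of a column of $F$.

**Lemma A.2.** *If $(x,y)\in B\times B$ has type $\sigma\in\{\pm1\}^m$, then $F(x,y)\sim\varepsilon_\sigma R_\sigma(x,y)$.*

*Proof.* For positive integers $s,t$, put $M(s,t)=\varepsilon_\sigma F(s\sigma,-t\sigma)$. This matrix is positive and has rank at most $d$. For $s<s'$ and $t<t'$, let
$$\chi(s,s';t,t')=\frac{M(s,t)M(s',t')}{M(s,t')M(s',t)}.$$
All the lists $(s'\sigma,s\sigma,-t\sigma,-t'\sigma)$ have the order pattern of $(\sigma,x,y,-\sigma)$. For the latter list, the corresponding ratio is $|F(x,y)|/R_\sigma(x,y)$. So it suffices to prove $\chi\sim1$.

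If this fails, homogeneity gives a rational $c>1$ such that all $\chi>c$ or all $\chi<1/c$. In the first case,
$$\chi(1,r+1;1,2)=\prod_{s=1}^r\chi(s,s+1;1,2)>c^r$$
for every $r$. By homogeneity, all $\chi$ are infinite.

Expand the determinant of $(M(s,t))_{s,t\le d+1}$. Swapping an inverted pair in a permutation multiplies the absolute value of its term by some $\chi$. The identity term is therefore infinitely larger than every other term, and the determinant is nonzero. In the second case, the order-reversing permutation dominates in the same way. Both contradict the rank bound. ∎

### A.3 Comparing Two Terms

Call $\sigma,\tau\in\{\pm1\}^m$ *equivalent* if $R_\sigma\sim R_\tau$ on all of $B\times B$. Put $A_{\sigma\tau}=a_\sigma/a_\tau$.

**Lemma A.3.** *Let $\sigma\ne\tau$.*

*(a) If $\sigma$ and $\tau$ are equivalent, then $\varepsilon_\sigma=\varepsilon_\tau$, and $F$ also has this sign on pairs of type $(\sigma+\tau)/2$.*

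*(b) Otherwise there is a coordinate $j$ with $\sigma_j\neq\tau_j$ such that, for all $x,x',y\in B$,*
$$\begin{aligned}
\operatorname{sgn}(x_j-y_j)=\sigma_j&\implies R_\sigma(x,y)\gg R_\tau(x,y),\\
\operatorname{sgn}(x_j-y_j)=\tau_j&\implies R_\tau(x,y)\gg R_\sigma(x,y),\\
\operatorname{sgn}(x_j-x'_j)=\sigma_j&\implies A_{\sigma\tau}(x)\gg A_{\sigma\tau}(x').
\end{aligned}$$

*Proof.* Write $R_\sigma/R_\tau=A(x)/C(y)$, where $A=A_{\sigma\tau}$ and $C=b_\tau/b_\sigma$. By homogeneity, $R_\tau\gg R_\sigma$ holds on all pairs of type $\tau$ in $B\times B$ or on none.

**Case 1: it holds on none.** For $s=1,\dots,d+2$, define $x^s,y^s\in B$ as follows. Where $\sigma_i\ne\tau_i$, set $x^s_i=y^s_i=s\sigma_i/(d+3)$. Elsewhere, set $x^s_i=\sigma_i/2$ and $y^s_i=-\sigma_i/2$. The pair $(x^s,y^t)$ has type $\sigma$, $(\sigma+\tau)/2$ or $\tau$, according as $s>t$, $s=t$ or $s<t$. The matrix
$$H(s,t)=\frac{F(x^s,y^t)}{\varepsilon_\sigma a_\sigma(x^s)b_\sigma(y^t)}$$
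has rank at most $d$.

By Lemma A.2, the entries below the diagonal have standard part $1$, and those above it are finite. By homogeneity, the latter share a standard part $c$. The diagonal entries are all infinite or all finite. If they were infinite, dividing each row by its diagonal entry would give a matrix with the identity as its standard part, contradicting the rank bound. So they are finite, with a common standard part $\delta$.

In $\operatorname{st}(H)$, row $s+1$ minus row $s$ has $1-\delta$ in column $s$, has $\delta-c$ in column $s+1$, and vanishes elsewhere. These $d+1$ differences are linearly independent unless $\delta=c=1$. Hence $\delta=c=1$. This gives both sign statements in (a), and also $A(x)\sim C(y)$ on pairs of type $\tau$.

Any $x,x'\in B$ form pairs of type $\tau$ with a common $y\in B$ near $-\tau$. Thus $A(x)\sim A(x')$. Every $y\in B$ forms a pair of type $\tau$ with some $x'\in B$, so $A(x)\sim C(y)$ for all $x,y$. Therefore $\sigma$ and $\tau$ are equivalent.

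The same argument applies if $R_\sigma\gg R_\tau$ fails on type $\sigma$. One case remains.

**Case 2: $A(x)\gg C(y)$ on type $\sigma$, and $C(y)\gg A(x)$ on type $\tau$.** Now $\sigma$ and $\tau$ are inequivalent. Whether $A(x)>C(y)$ depends only on the type of $(x,y)$. Move from $\sigma$ to $\tau$ by flipping their differing coordinates one at a time. We find $\omega,\omega'$ that differ in a single coordinate $j$, with $\omega_j=\sigma_j\ne\tau_j$, such that $A>C$ on type $\omega$ and $A\le C$ on type $\omega'$.

Write $u\succ v$ for $\sigma_j(u-v)>0$. If $x_j\succ x'_j$, choose $y$ with $x_j\succ y_j\succ x'_j$ and with $y_i$ near $-\omega_i$ for $i\ne j$. Then $(x,y)$ has type $\omega$ and $(x',y)$ has type $\omega'$, so
$$A(x)>C(y)\ge A(x').$$
Likewise, if $y_j\succ y'_j$, choose $x$ with $y_j\succ x_j\succ y'_j$ and with $x_i$ near $\omega_i$ for $i\ne j$. This gives $C(y)\ge A(x)>C(y')$. So $A$ and $C$ both increase with coordinate $j$ in the order $\succ$, whatever the other coordinates do.

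If $x_j\succ y_j$, choose $(x',y')$ of type $\sigma$ with $x_j\succ x'_j\succ y'_j\succ y_j$. Then
$$A(x)>A(x')\gg C(y')>C(y).$$
If $y_j\succ x_j$, choose $(x',y')$ of type $\tau$ with $y_j\succ y'_j\succ x'_j\succ x_j$. Then
$$C(y)>C(y')\gg A(x')>A(x).$$
These are the first two implications. The third follows from them by placing $y_j$ strictly between $x_j$ and $x'_j$. ∎

In case (b), we say that $j$ *separates* $\sigma$ and $\tau$. This coordinate is unique: given two, we could choose $(x,y)$ so that their implications conflict.

### A.4 Arranging the Terms in a Tree

**Lemma A.4.** *Suppose $\Sigma\subseteq\{\pm1\}^m$ contains two inequivalent vectors. Then some coordinate $j$ is non-constant on $\Sigma$ and separates every two vectors of $\Sigma$ that differ in coordinate $j$.*

*Proof.* Let $e_j$ denote the $j$th unit vector. For an inequivalent pair in $\Sigma$, separated by $j$ and ordered so that $\sigma_j=1$, put
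$$\Lambda_{\sigma\tau}=\frac{A_{\sigma\tau}(e_j/2)}{A_{\sigma\tau}(-e_j/2)}\gg1.$$
Fix a pair $\sigma,\tau$ attaining the largest value $\Lambda$, and let $j$ separate it. The function $g(t)=A_{\sigma\tau}(te_j)$ is increasing on $(-1,1)\cap\mathbb Q$.

First we show that $g$ varies by a factor of at least $\Lambda^3$. For an interval $I=[t',t]$, put $\lambda(I)=g(t)/g(t')$. By homogeneity, the comparison between $\lambda(I)$ and $\lambda(I')$ is the same for all nondegenerate intervals with $I$ strictly to the left of $I'$. So on one side of $[-\frac12,\frac12]$ there are two further disjoint intervals with $\lambda\ge\Lambda$. Since $g$ increases, an interval containing all three has $\lambda\ge\Lambda^3$.

Next, let $\pi,\pi'\in\Sigma$ be any pair not separated by $j$. We claim that
$$\frac{A_{\pi\pi'}(te_j)}{A_{\pi\pi'}(t'e_j)}<\Lambda\qquad\text{for all }t,t'. \tag{3}$$
If $\pi,\pi'$ are equivalent, the ratio is $\sim1$. Otherwise some $i\neq j$ separates them. Both points have $i$th coordinate $0$, so both values lie strictly between $A_{\pi\pi'}(-e_i/2)$ and $A_{\pi\pi'}(e_i/2)$. These differ by a factor of at most $\Lambda$, which proves (3).

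Finally, suppose $\rho,\rho'\in\Sigma$ have $\rho_j=1$ and $\rho'_j=-1$, but are not separated by $j$. The pairs $(\sigma,\rho)$ and $(\rho',\tau)$ agree in coordinate $j$, so $j$ does not separate them either. Apply (3) to the three factors of
$$A_{\sigma\tau}=A_{\sigma\rho}A_{\rho\rho'}A_{\rho'\tau}.$$
We get $\lambda(I)<\Lambda^3$ for every $I$, a contradiction. ∎

Starting from $\{\pm1\}^m$, split repeatedly along the coordinate given by Lemma A.4. This produces a binary tree $\mathcal T$ whose nodes are subcubes, with no label repeated along a path. Vectors in the same leaf $\ell$ are equivalent, and share a sign $\varepsilon_\ell$. Vectors in different leaves are separated by the label of the leaves' lowest common ancestor.

Call an internal node *critical* if its label is in $E$ and some leaf below it is negative. Let $\mathcal L$ be the set of leaves and $\mathcal C$ the set of critical nodes.

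**Lemma A.5.** $L(S)\le|\mathcal L|+|\mathcal C|$.

*Proof.* The path to a negative leaf tests every $i\in E$. Otherwise the leaf would contain two vectors differing only in coordinate $i$. Lemma A.3(a) would then give $F<0$ on a pair with $x_i=y_i$, although that pair is selected.

Collapse each maximal subtree with only positive leaves into a leaf labelled $1$, and label the negative leaves $0$. The remaining internal nodes with labels in $E$ are exactly the critical nodes. Give each a third child, a leaf labelled $1$, for the outcome $x_i=y_i$. This comparison tree has at most $|\mathcal L|+|\mathcal C|$ leaves.

Given $(x,y)$, put $\sigma_i=1$ if $x_i>y_i$, and $\sigma_i=-1$ otherwise. If the pair reaches a third child, it is selected. If not, it follows the path of $\sigma$, and the output is the value of $f$ in (1). An output of $1$ is then correct. An output of $0$ is also correct, because every equality coordinate has been tested and found unequal. ∎

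### A.5 Counting Independent Directions

**Lemma A.6.** $d\ge|\mathcal L|+|\mathcal C|$.

*Proof.* Choose $\sigma^\ell$ in each leaf $\ell$, and write $a_\ell,b_\ell,R_\ell$ for its functions. We construct one function in the column span of $F$ for each leaf and each critical node, and show that they are independent by evaluating them at test points.

**Test points.** For a leaf $\ell$, put $x^\ell=\sigma^\ell/4$. Give the internal nodes $v$ distinct rational thresholds $t_v\in(-\frac14,\frac14)$. For each such $v$, with label $j$, choose $\sigma^v$ in its subcube, taking $\varepsilon_{\sigma^v}=-1$ if $v$ is critical. Define
$$x^v_j=y^v_j=t_v,\qquad x^v_i=\sigma^v_i/4,\quad y^v_i=-\sigma^v_i/2\quad(i\ne j).$$
Let $v^+$ and $v^-$ be the leaves containing $\sigma^v$ with its $j$th coordinate set to $+1$ and $-1$. If $v$ is critical, both leaves are negative, because $f$ ignores coordinate $j$.

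**Balancing the query factors.** We may multiply $a_\ell$ and divide $b_\ell$ by the same positive element of $K$. This changes neither $R_\ell$ nor the implications of Lemma A.3(b).

At a node $v$ with label $j$, let $\alpha_\pm(x)$ be the maximum of $a_\ell(x)$ over the leaves below its $\pm$ child. Working upward through the tree, rescale all leaves below the $+$ child by a common factor so that $\alpha_+(x^v)=\alpha_-(x^v)$. This preserves the equalities already arranged at other nodes.

Suppose $x_j>x'_j$. Let $\ell$ attain $\alpha_+(x')$ and let $\ell'$ attain $\alpha_-(x)$. By Lemma A.3(b),
$$\frac{\alpha_+(x)}{\alpha_-(x)}\ge\frac{a_\ell(x)}{a_{\ell'}(x)}\gg\frac{a_\ell(x')}{a_{\ell'}(x')}\ge\frac{\alpha_+(x')}{\alpha_-(x')}.$$
Comparing with $x^v$ gives $\alpha_+(x)\gg\alpha_-(x)$ when $x_j>t_v$, and $\alpha_-(x)\gg\alpha_+(x)$ when $x_j<t_v$.

After all rescalings, put $\alpha=\max_{\ell\in\mathcal L}a_\ell$ and $\beta=\max_{\ell\in\mathcal L}b_\ell$. Every threshold lies in $(-\frac14,\frac14)$, so descending from the root gives
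$$a_\ell(x^\ell)=\alpha(x^\ell)\gg a_{\ell'}(x^\ell)\qquad(\ell'\ne\ell), \tag{4}$$
$$a_{v^+}(x^v)=a_{v^-}(x^v)=\alpha(x^v). \tag{5}$$
For (5), we use that $v$ is the only node with label $j$ on the paths to $v^+$ and $v^-$.

**The key factors.** We claim that
$$\beta(y^v)\gg b_\ell(y^v)\qquad(\ell\notin\{v^+,v^-\}). \tag{6}$$
Choose $\ell'\in\{v^+,v^-\}$ whose lowest common ancestor with $\ell$ is not $v$. That ancestor and $v$ both lie on the path to $\ell'$, so its label $i$ differs from the label of $v$. The difference $x^\ell_i-y^v_i$ has sign $\sigma^v_i=\sigma^{\ell'}_i$. Lemma A.3(b) gives $R_{\ell'}(x^\ell,y^v)\gg R_\ell(x^\ell,y^v)$. Since $a_{\ell'}(x^\ell)\le a_\ell(x^\ell)$ by (4), we get $b_{\ell'}(y^v)\gg b_\ell(y^v)$. This proves (6).

**The remainder.** On $B\times B$, define
$$G=F-\sum_{\ell\in\mathcal L}\varepsilon_\ell R_\ell.$$
Suppose $(x,y)$ has no tied coordinate, and its type lies in the leaf $\ell$. Then $F\sim\varepsilon_\ell R_\ell$ by Lemma A.2 and equivalence within $\ell$. Also $R_\ell\gg R_{\ell'}$ for every other leaf, by Lemma A.3(b). As $R_\ell(x,y)\le\alpha(x)\beta(y)$, it follows that
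$$\frac{G(x,y)}{\alpha(x)\beta(y)}\ \text{ is infinitesimal}. \tag{7}$$
This applies to $(x^u,y^v)$ whenever $v\in\mathcal C$, $u\in\mathcal L\cup\mathcal C$ and $u\ne v$. Indeed, each coordinate of $x^u$ is $\pm\frac14$ or a threshold other than $t_v$, while each coordinate of $y^v$ is $\pm\frac12$ or $t_v$.

For critical $v$, the pair $(x^v,y^v)$ is selected, so $F(x^v,y^v)>0$. The negative leaves $v^+$ and $v^-$ contribute $R_{v^+}+R_{v^-}$ to $G$. By (5) and (6), this contribution is at least $\alpha(x^v)\beta(y^v)$, and every other leaf contributes an infinitesimal multiple of that product. Hence
$$G(x^v,y^v)\ge\tfrac12\,\alpha(x^v)\beta(y^v). \tag{8}$$

**Independence.** Define functions on $B$ by
$$h_\ell=a_\ell\quad(\ell\in\mathcal L),\qquad h_v=\frac{\alpha(x^v)}{G(x^v,y^v)}\,G(\cdot,y^v)\quad(v\in\mathcal C).$$
All lie in the span of the columns of $F$ restricted to $B$, which has dimension at most $d$.

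Consider the matrix $\big(h_w(x^u)/\alpha(x^u)\big)_{u,w\in\mathcal L\cup\mathcal C}$, with leaves listed first. Entries in leaf columns lie in $(0,1]$. By (4), the block indexed by leaves has standard part $I$. By (7) and (8), each critical column has a $1$ on the diagonal and infinitesimal entries elsewhere. The standard part of the matrix is therefore
$$\begin{pmatrix}I&0\\ *&I\end{pmatrix},$$
which is nonsingular. So the functions $h_w$ are linearly independent. ∎

Lemmas A.5 and A.6 give $d\ge L(S)$, completing the proof of Theorem 3.1.

## B Proof of Theorem 5.1

**Sufficiency.** In case (i), write $S_i=p_i(x_i)$ and take $F=\sum_ip_i-\frac12$. In case (ii), take
$$F=p_1+p_2-\tfrac12-(1-p_2)(1-\kappa).$$
If $p_2=1$, this is positive and independent of the key. If $p_2=0$, it equals $\frac12$ when $p_1=\kappa=1$, and is negative otherwise. Both matrices have the form (2).

**Necessity.** Suppose $F$ has the form (2) and implements the disjunction. For fixed $x$, it is a sum of functions of single coordinates of $y$, and vice versa. Any such sum $h$ satisfies the following identity when two coordinates vary and the others stay fixed:
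$$h(u,w)+h(u',w')=h(u,w')+h(u',w). \tag{9}$$
In particular, equal values at three corners force the same value at the fourth.

Assume (i) fails. After reordering, $S_1(a,b)=1$ and $S_1(a,b')=0$ for some $a,b,b'$. For each $j\ge2$, fix a pair with $S_j(x_j^0,y_j^0)=0$. Coordinates not mentioned below take these values.

Suppose some $j\ge2$ also has $S_j(c,e)=1$ and $S_j(c,e')=0$. Fix $x_1=a$ and $x_j=c$, and let $(y_1,y_j)$ range over $\{b,b'\}\times\{e,e'\}$. Three corners are selected, so $F$ has one positive value on them. The fourth is unselected, which contradicts (9). Hence $S_j=p_j(x_j)$ for all $j\ge2$. Since $S_j$ is non-constant, we can fix $x_j^1$ with $p_j(x_j^1)=1$.

For $u,u'\in Y_1$, let
$$\Delta_{u,u'}(x)=F\big(x,(u,y_2^0,\dots,y_m^0)\big)-F\big(x,(u',y_2^0,\dots,y_m^0)\big).$$
This is a sum of functions of single coordinates of $x$. It vanishes whenever $p_j(x_j)=1$ for some $j\ge2$, since every key is then selected. If $m\ge3$, applying (9) to $x_2$ and $x_3$ gives $\Delta_{b,b'}(a,x_2^0,\dots,x_m^0)=0$. But that difference is positive. So $m=2$.

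Finally, $\Delta_{u,u'}(x_1,x_2^1)=0$ for every $x_1$. By (9), $\Delta_{u,u'}(x_1,x_2^0)$ is independent of $x_1$. The functions $u\mapsto F((x_1,x_2^0),(u,y_2^0))$ therefore differ only by constants, and have the same set of maximisers. Every nonzero row of $S_1$ is the indicator $\kappa$ of that set. Letting $p_1$ indicate the nonzero rows gives $S_1=p_1\wedge\kappa$, which is (ii). ∎
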